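\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setenumerate{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\dual[2]{\langle}{\rangle}{#1,#2}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Factoring derivatives of smooth convex functions through Hilbert space: sharp bounds on finite subsets of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the derivative of a convex function with Lipschitz derivative on a Banach space factors, on any set of $N$ points, through a subset of a Hilbert space with a loss $O(\sqrt{\log N})$ in the Lipschitz constant. This order is optimal in the class of all Banach spaces. For functions defined only on an open and convex subset, the optimal order is $\log N$. The proofs give an extension theorem with exact constant for smooth convex functions on arbitrary Banach spaces. They also show that $N$ points of a metric space with Markov type~2 constant $M$ embed into Hilbert space with distortion $O(M\sqrt{\log N})$.
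\end{abstract}

\noindent\textbf{Keywords:} Baillon--Haddad theorem, Lipschitz factorization, Markov type, convex extension

\noindent\textbf{MSC:} 26B25, 46B85, 47H05, 49J50

\section{Introduction}
Let $O$ be an open and convex subset of a real Banach space $X$, and let $L>0$. We call $f\colon O\to\R$ \emph{$L$-smooth} if it is differentiable and $f'$ is $L$-Lipschitz. If $f$ is also convex and $O=X$, the Baillon--Haddad theorem \cite{BH} provides the first inequality in
\begin{equation}\label{eq:BH}
\norm{f'(y)-f'(x)}_{X^\star}^2\le L\dual{f'(y)-f'(x)}{y-x}\le L^2\norm{y-x}_X^2 .
\end{equation}
In \cite{WW} it is examined how much of the Hilbert space theory survives in Banach spaces and on proper subsets $O$. Six two-point conditions are compared there. They are equivalent for $O=X$, and in general all of them follow from
\begin{equation}\label{eq:vi}
f(y)\ge f(x)+\dual{f'(x)}{y-x}+\frac1{2L}\norm{f'(y)-f'(x)}_{X^\star}^2\qquad\forall x,y\in O .
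\end{equation}

For quadratic $f$, the middle term of \eqref{eq:BH} is the square of a Hilbertian seminorm of $y-x$, whatever the space $X$ is. Moreover, a smooth and strongly convex function can only exist if $X$ is isomorphic to a Hilbert space, see \cite{BW}. This raises the question whether every smooth convex function carries a Hilbert geometry. We say that $f'$ \emph{factors on $S\subset O$ with constant $K$} if there is a map $\Phi$ from $S$ into a Hilbert space $H$ with
\begin{equation}\label{eq:factor}
\norm{f'(y)-f'(x)}_{X^\star}\le\norm{\Phi(y)-\Phi(x)}_H\le KL\norm{y-x}_X\qquad\forall x,y\in S .
\end{equation}
One can take $K=1$ if $f$ is quadratic or if $X$ is a Hilbert space. For $N$ points in a general space, the only earlier bound known to us is $K=O(\log N)$. It follows from \cite{Bou} and makes no use of convexity. We refer to \cite{CD} and \cite{NY} for the factorization of general Lipschitz maps.

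We determine the order of the worst constant over all Banach spaces and all convex, $L$-smooth functions. For $O=X$ it is $\sqrt{\log N}$. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. In Section~\ref{sec:open} we show that the order is $\log N$ if arbitrary open and convex sets $O$ are admitted, even for functions satisfying \eqref{eq:vi}. Thus, the two settings are separated by an unbounded factor which none of the six conditions detects.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We write $B(s,r)$ for closed balls and $\abs A$ for the cardinality of a set $A$. Subscripts of norms are omitted if the space is clear.

\section{The factorization theorem for functions on the whole space}\label{sec:upper}
Our first step is an inequality along random walks. The triangle inequality alone would give $n^2$ in place of $4n$.

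\begin{lemma}\label{lem:markov}
Let $f\colon X\to\R$ be convex and $L$-smooth on the Banach space $X$. Let $(Z_k)_{k\ge0}$ be a stationary, reversible Markov chain on a finite subset of $X$. Then, for all $n\ge1$,
\[
\frac1L\E\norm{f'(Z_n)-f'(Z_0)}^2\le\E\dual{f'(Z_n)-f'(Z_0)}{Z_n-Z_0}\le4nL\,\E\norm{Z_1-Z_0}^2 .
\]
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:BH}. Denote the middle term by $\beta$. We set $\mathcal E:=\E\norm{Z_1-Z_0}^2$, $b(z):=\E[Z_1-Z_0\mid Z_0=z]$ and
\[
A:=Z_n-Z_0-\sum_{k=1}^{n-1}b(Z_k)=(Z_1-Z_0)+\sum_{k=2}^n\bigl(Z_k-Z_{k-1}-b(Z_{k-1})\bigr).
\]
Reversing $(Z_0,\dots,Z_n)$ preserves its law, fixes $\sum_{k=1}^{n-1}b(Z_k)$, and changes the sign of $f'(Z_n)-f'(Z_0)$. Hence,
\[
\E\dual{f'(Z_n)-f'(Z_0)}{A}=\beta,\qquad\E\dual{f'(Z_n)}{Z_0-Z_n}=-\beta/2 .
\]
The terms of the last sum in the formula for $A$ are martingale differences with second moments at most $4\mathcal E$. We apply the descent lemma $f(x+h)\le f(x)+\dual{f'(x)}h+\frac L2\norm h^2$ along the partial sums. All linear terms except the first have mean zero, and the first has mean $\E\dual{f'(Z_0)}A$. This gives
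\[
\E f(Z_0+A)\le\E f(Z_0)+\E\dual{f'(Z_0)}A+2nL\mathcal E .
\]
On the other hand, the gradient inequality at $Z_n$ yields
\[
\E f(Z_0+A)\ge\E f(Z_n)-\beta/2+\E\dual{f'(Z_n)}A .
\]
Since $\E f(Z_n)=\E f(Z_0)$, we obtain $\beta/2\le2nL\mathcal E$.
\end{proof}

The next two results are purely metric. We consider a finite set $S$ with a pseudometric $d$ and a metric $\Delta$ such that
\begin{equation}\label{eq:M}
\E\,d(Z_n,Z_0)^2\le n\,\E\,\Delta(Z_1,Z_0)^2
\end{equation}
for all $n\ge1$ and all stationary, reversible Markov chains on $S$. Chains supported on two points show $d\le\Delta$. Balls are taken with respect to $d$. We first treat a single scale.

\begin{lemma}\label{lem:scale}
Assume \eqref{eq:M}. For $r>0$ set
\[
\kappa(s):=1+\log_2\frac{\abs{B(s,4r)}}{\abs{B(s,r/8)}} .
\]
Then there is a map $\phi$ from $S$ into a Hilbert space such that, for all $s,t\in S$,
\begin{enumerate}
\item $\norm{\phi(s)}\le r$ and $\norm{\phi(s)-\phi(t)}\le\Delta(s,t)$,
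\item $\kappa(s)\norm{\phi(s)-\phi(t)}^2\ge2^{-18}r^2$ if $d(s,t)\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that some pair satisfies $d(s,t)\ge r$. The matrices $(\norm{\phi(s)-\phi(t)}^2)_{s,t}$ of maps bounded by $r$ form a compact and convex set, and the remaining requirements are finitely many affine inequalities on this set. By the minimax theorem, it suffices to satisfy every convex combination of these inequalities. Thus, let $a_{st}=a_{ts}\ge0$ with $\sum_{s,t}a_{st}\Delta(s,t)^2=1$ be given, and let $(b_{st})$ be a probability distribution on the ordered pairs with $d(s,t)\ge r$. We have to find $\phi$, bounded by $r$, with
\begin{equation}\label{eq:dualgoal}
\sum_{s,t}a_{st}\norm{\phi(s)-\phi(t)}^2\le1,\qquad
\sum_{s,t}b_{st}\kappa(s)\norm{\phi(s)-\phi(t)}^2\ge2^{-18}r^2 .
\end{equation}

\emph{Step 1: A heat flow.}
Let $\mu$ be the average of the two marginals of $b$ and the uniform distribution on $S$. We define
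\[
(\mathcal Au)(s):=\frac1{\mu(s)}\sum_ta_{st}\bigl(u(t)-u(s)\bigr),\qquad P_\tau:=e^{\tau\mathcal A}.
\]
For large $\Lambda$, the matrix $I+\mathcal A/\Lambda$ is stochastic and reversible with respect to $\mu$, and $P_\tau$ is the mixture of its powers with Poisson weights of mean $\Lambda\tau$. Therefore, \eqref{eq:M} implies
\begin{equation}\label{eq:speed}
\sum_{s,t}\mu(s)P_\tau(s,t)\,d(s,t)^2\le\tau .
\end{equation}
Put $\delta:=r/8$. For $y,z\in S$ and integers $0\le i\le\abs S$ we set
\[
\lambda(z):=1+\log_2\frac{\abs{B(z,8\delta)}}{\abs{B(z,2\delta)}},\qquad v_y:=\frac1{\abs{B(y,6\delta)}},
\]
\[
u_{iy}(z):=\begin{cases}\abs{B(z,2\delta)}^{-1}&\text{if }d(y,z)\le2\delta\text{ and }\lambda(z)\le2^i,\\0&\text{otherwise.}\end{cases}
\]
Note that $\sum_yu_{iy}\le1$. Our candidates are the maps
\[
\phi_\tau(s):=\Bigl(2^{-i/2}\bigl(\sqrt{P_\tau u_{iy}(s)+v_y}-\sqrt{v_y}\bigr)\Bigr)_{i,y}
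\]
into Euclidean space. They satisfy $\norm{\phi_\tau(s)}^2\le\sum_i2^{-i}\sum_yP_\tau u_{iy}(s)\le2$.

\emph{Step 2: Entropy.}
Let $\psi_y(p):=\int_0^p\log(1+q/v_y)\,\mathrm dq$. For $u=P_\tau u_{iy}$, the inequality $(p-q)(\log p-\log q)\ge4(\sqrt p-\sqrt q)^2$ gives
\begin{align*}
-\frac{\mathrm d}{\mathrm d\tau}\sum_s\mu(s)\psi_y(u(s))
&=\frac12\sum_{s,t}a_{st}\bigl(u(s)-u(t)\bigr)\log\frac{u(s)+v_y}{u(t)+v_y}\\
&\ge2\sum_{s,t}a_{st}\Bigl(\sqrt{u(s)+v_y}-\sqrt{u(t)+v_y}\Bigr)^2 .
\end{align*}
If $u_{iy}(z)>0$, then $B(y,6\delta)\subset B(z,8\delta)$. Hence, $\psi_y(u_{iy}(z))\le u_{iy}(z)\lambda(z)$. Since $\psi_y\ge0$, integration and summation lead to
\[
\int_0^\infty\sum_{s,t}a_{st}\norm{\phi_\tau(s)-\phi_\tau(t)}^2\,\mathrm d\tau
\le\frac12\sum_z\mu(z)\lambda(z)\sum_{i:\,2^i\ge\lambda(z)}2^{-i}\le1 .
\]
Thus, we can fix $\tau\le\delta^2/60$ at which the integrand is at most $60/\delta^2$.

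\emph{Step 3: Separation.}
We call $s$ good if $P_\tau(s,B(s,\delta))\ge9/10$. By \eqref{eq:speed}, the other points have $\mu$-measure at most $10\tau/\delta^2\le1/6$. Consequently, the pairs of good points have $b$-measure at least $1/2$.

Let $(s,t)$ be such a pair with $d(s,t)\ge8\delta$, and choose $i$ with $\kappa(s)\le2^i<2\kappa(s)$. We set
\[
U:=\sum_{y\in B(s,3\delta)}u_{iy},\qquad V:=\sum_{y\in B(s,3\delta)}v_y .
\]
We have $V\le1$, because $B(s,3\delta)\subset B(y,6\delta)$ for all $y$ in the sum. For $z\in B(s,\delta)$ we have $B(s,\delta)\subset B(z,2\delta)\subset B(s,3\delta)$ and $B(z,8\delta)\subset B(s,4r)$. This shows $\lambda(z)\le\kappa(s)$ and $U(z)=1$. Further, $0\le U\le1$, and $U$ vanishes outside of $B(s,5\delta)$, in particular on $B(t,\delta)$. It follows that $P_\tau U(s)\ge0.9$ and $P_\tau U(t)\le0.1$. The reverse triangle inequality in the coordinates $(i,y)$, $y\in B(s,3\delta)$, yields
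\[
2^{i/2}\norm{\phi_\tau(s)-\phi_\tau(t)}\ge\sqrt{0.9+V}-\sqrt{0.1+V}\ge\frac14 .
\]
Hence, $\kappa(s)\norm{\phi_\tau(s)-\phi_\tau(t)}^2\ge1/32$, and $\phi:=(\delta/8)\phi_\tau$ satisfies \eqref{eq:dualgoal}.
\end{proof}

Since the loss in Lemma~\ref{lem:scale} depends only on the local growth of balls, the scales can be combined at no further cost.

\begin{theorem}\label{thm:metric}
Assume \eqref{eq:M} and $\abs S\le N$ with $N\ge2$. Then there is a map $\Phi$ from $S$ into a Hilbert space with
\[
d(s,t)\le\norm{\Phi(s)-\Phi(t)}\le C\sqrt{\log N}\,\Delta(s,t)\qquad\forall s,t\in S .
\]
\end{theorem}
\begin{proof}
For $k\in\mathbb Z$, let $\phi_k$ be the map from Lemma~\ref{lem:scale} with $r=2^k$. For integers $0\le m\le\log_2\abs S$, the function
\[
r_m(s):=\min\{r\ge0\mid\abs{B(s,r)}\ge2^m\}
\]
is $1$-Lipschitz with respect to $d$. We fix a $16$-Lipschitz function $\theta\colon\R\to[0,1]$ which equals $1$ on $[1/8,4]$ and vanishes outside of $(1/16,8)$. Using orthogonal sums, we define
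\[
\Psi_m(s):=r_m(s)\oplus\bigoplus_{k\in\mathbb Z}\theta\bigl(2^{-k}r_m(s)\bigr)\phi_k(s),\qquad\Psi:=\bigoplus_m\Psi_m .
\]
At each point, at most seven of the summands indexed by $k$ are nonzero. Each of them is $17$-Lipschitz with respect to $\Delta$. Thus, $\norm{\Psi(s)-\Psi(t)}\le C\sqrt{\log N}\,\Delta(s,t)$.

Now let $r=2^k\le d(s,t)<2r$. The balls $B(s,r/8)$ and $B(t,r/8)$ are disjoint, and we may assume that the first one has no more points than the second. Both lie in $B(s,4r)$, so $\kappa(s)\ge2$. The number of integers $m$ with $\abs{B(s,r/8)}<2^m\le\abs{B(s,4r)}$ is at least $\lfloor\kappa(s)-1\rfloor\ge\kappa(s)/3$. For each of them we have $\theta(r_m(s)/r)=1$, and therefore
\[
\norm{\phi_k(s)-\phi_k(t)}\le\norm{\Psi_m(s)-\Psi_m(t)}+16\abs{r_m(s)-r_m(t)}\le17\norm{\Psi_m(s)-\Psi_m(t)} .
\]
We square, sum over these $m$, and use Lemma~\ref{lem:scale}~(ii). This gives $\norm{\Psi(s)-\Psi(t)}\ge c\,d(s,t)$, and we take $\Phi:=\Psi/c$.
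\end{proof}

The upper bound is now immediate.

\begin{theorem}[Factorization theorem]\label{thm:upper}
Let $f\colon X\to\R$ be convex and $L$-smooth on the Banach space $X$, and let $N\ge2$. Then $f'$ factors with constant $C\sqrt{\log N}$ on every set of at most $N$ points.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:markov}, condition \eqref{eq:M} holds for $d(x,y)=\norm{f'(x)-f'(y)}$ and $\Delta(x,y)=2L\norm{x-y}$. We apply Theorem~\ref{thm:metric}.
\end{proof}

The time reversal in Lemma~\ref{lem:markov} is adapted from \cite{NPSS}, where it is applied to uniformly smooth norms. The use of entropy to compare random walks started at neighboring points appears in \cite{BDKY}. The gluing of scales is the measured descent of \cite{KLMN} in the form of \cite{Lee}, and single-scale estimates involving local growth are central in \cite{CNR}.

\begin{remark}
For $\Delta=Md$, condition \eqref{eq:M} says that $(S,d)$ has Markov type~2 with constant $M$ in the sense of \cite{Ball}. In this case, Theorem~\ref{thm:metric} bounds the Euclidean distortion of $S$ by $CM\sqrt{\log N}$. We do not know a reference for this bound; see \cite{ANN} for questions of this kind. For subsets of $L^p$, $2\le p<\infty$, one has $M\le4\sqrt{p-1}$ by \cite{NPSS}, and the distortion is at most $C\sqrt{p\log N}$. For fixed $p$, the bound $(\log N)^{1/2+o(1)}$ was obtained in \cite{NR}.
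\end{remark}

\section{Smooth convex extension and optimality of the factorization theorem}\label{sec:lower}
In order to construct extremal functions, we need to know which first-order data come from a smooth convex function. Let $S$ be a nonempty set and let $(x_s,f_s,g_s)\in X\times\R\times X^\star$, $s\in S$, be given. We write $\ell_s(x):=f_s+\dual{g_s}{x-x_s}$.

A \emph{random index} is a map $\sigma\colon\{-1,1\}^n\to S$ with $n\ge0$. The cube carries the uniform distribution and has coordinates $\eps_1,\dots,\eps_n$. A sequence is called predictable if its $k$-th term depends only on $\eps_1,\dots,\eps_{k-1}$. We set
\begin{equation}\label{eq:Q}
u_k:=\E[\eps_kg_\sigma\mid\eps_1,\dots,\eps_{k-1}],\qquad Q(\sigma):=\sum_{k=1}^n\E\norm{u_k}_{X^\star}^2 ,
\end{equation}
so that $g_\sigma=\E g_\sigma+\sum_k\eps_ku_k$.

\begin{theorem}\label{thm:extension}
For every Banach space $X$ and $L>0$, the following are equivalent.
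\begin{enumerate}
\item There is a convex, $L$-smooth $f\colon X\to\R$ with $f(x_s)=f_s$ and $f'(x_s)=g_s$ for all $s\in S$.
\item For all $s\in S$ and all random indices $\sigma$ we have
\begin{equation}\label{eq:mart}
f_s\ge\E\ell_\sigma(x_s)+\frac1{2L}\Bigl(\norm{\E g_\sigma-g_s}_{X^\star}^2+Q(\sigma)\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We define the affine functions $A_\sigma:=\E\ell_\sigma+Q(\sigma)/(2L)$. Due to
\begin{equation}\label{eq:young}
\sup_{h\in X}\Bigl(\dual uh-\frac L2\norm h^2\Bigr)=\frac1{2L}\norm u^2,
\end{equation}
condition (ii) is equivalent to
\begin{equation}\label{eq:sandwich}
A_\sigma(x)\le\ell_s(x)+\frac L2\norm{x-x_s}^2\qquad\text{for all }\sigma,\ s,\ x .
\end{equation}

``(i)$\Rightarrow$(ii)'': Let $(h_k)$ be predictable in $X$ and $Y:=x+\sum_k\eps_kh_k$. The descent lemma and $f\ge\ell_\sigma$ give
\[
f(x)+\frac L2\sum_k\E\norm{h_k}^2\ge\E f(Y)\ge\E\ell_\sigma(x)+\sum_k\E\dual{u_k}{h_k}.
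\]
Optimizing over $(h_k)$ yields $A_\sigma\le f$. Now \eqref{eq:sandwich} follows from the descent lemma at $x_s$.

``(ii)$\Rightarrow$(i)'': The function $f:=\sup_\sigma A_\sigma$ is convex. Constant indices and \eqref{eq:sandwich} show $\ell_s\le f\le\ell_s+\frac L2\norm{\cdot-x_s}^2$. Thus, $f$ is continuous and has the prescribed values and derivatives.

Let $\sigma^+$ and $\sigma^-$ be random indices. After adding unused signs, they are defined on the same cube. Let $\sigma$ be the index which uses a new first sign to choose between them. Then $u_1=\frac12(\E g_{\sigma^+}-\E g_{\sigma^-})$ and $Q(\sigma)=\norm{u_1}^2+\frac12(Q(\sigma^+)+Q(\sigma^-))$. With \eqref{eq:young} we get
\[
\frac{A_{\sigma^+}(x+h)+A_{\sigma^-}(x-h)}2=A_\sigma(x)+\dual{u_1}h-\frac1{2L}\norm{u_1}^2\le f(x)+\frac L2\norm h^2 .
\]
Hence, $f(x+h)+f(x-h)\le2f(x)+L\norm h^2$ for all $x,h$. The continuous functions $t\mapsto\frac L2t^2\norm h^2-f(x+th)$ are therefore midpoint convex, and thus convex. This is the strong smoothness of $f$, which is equivalent to $L$-smoothness for continuous convex functions, see \cite[Theorem~3.1]{WW}.
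\end{proof}

For $n=0$, condition \eqref{eq:mart} is the two-point inequality \eqref{eq:vi}. In a Hilbert space, the bracket in \eqref{eq:mart} equals $\E\norm{g_\sigma-g_s}^2$, so the case $n=0$ implies all others. This recovers the theorem of \cite{THG} and \cite{AM}. Extensions with a loss in the constant were obtained in \cite{ALM} for spaces with a sufficiently smooth norm. The supremum over martingales follows the renorming technique of \cite{Pis}; a related insertion theorem in normed spaces is given in \cite{Kry}.

We will verify \eqref{eq:mart} by means of the following estimate. It controls a martingale whose coefficients have received some information about the future signs.

\begin{lemma}\label{lem:change}
Let $\PP\ll\PP_0$ be probability measures on a finite set with a filtration $(\mathcal G_k)_{k=0}^n$. Let $\eps_k\in\{-1,1\}$ be $\mathcal G_k$-measurable with $\E_0[\eps_k\mid\mathcal G_{k-1}]=0$, and let $\eta_k$ be $\mathcal G_{k-1}$-measurable with values in a Hilbert space. Then $M:=\sum_k\eps_k\eta_k$ and $V:=\sum_k\norm{\eta_k}^2$ satisfy
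\[
(\E\norm M)^2\le2\,\E V\,\Bigl(\PP(M\ne0)+\E\log\frac{\mathrm d\PP}{\mathrm d\PP_0}\Bigr),
\]
where $\E$ and $\E_0$ refer to $\PP$ and $\PP_0$.
\end{lemma}
\begin{proof}
Since $t\mapsto\cosh\sqrt t$ is convex, all $x,h$ in a Hilbert space satisfy
\[
\tfrac12\bigl(\cosh\norm{x+h}+\cosh\norm{x-h}\bigr)\le\cosh\norm x\cosh\norm h\le e^{\norm h^2/2}\cosh\norm x .
\]
By induction, $\E_0[\cosh(\lambda\norm M)e^{-\lambda^2V/2}]\le1$ for all $\lambda>0$. Jensen's inequality under $\PP$ gives
\[
\E\log\cosh(\lambda\norm M)\le\frac{\lambda^2}2\E V+\E\log\frac{\mathrm d\PP}{\mathrm d\PP_0}.
\]
The left-hand side is at least $\lambda\E\norm M-\PP(M\ne0)$. It remains to optimize $\lambda$.
\end{proof}

The next lemma is the core of the lower bound. The square root of a tree metric is Hilbertian, and a graph without short cycles is locally a tree. The local Hilbert structures need not fit into one Hilbert space, but they do fit into one smooth convex function.

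\begin{lemma}\label{lem:girth}
There is an absolute constant $L_0$ with the following property. Let $R\ge1$ be an integer, and consider a finite connected graph with vertex set $S$, path metric $d$, and no cycle of length at most $24R$. Set $\rho:=\min\{d,R\}^{1/2}$. Then there are a finite-dimensional space $X$, points $x_s\in X$, and a convex, $L_0$-smooth $f\colon X\to\R$ such that, for all $s,t\in S$,
\[
\rho(s,t)\le\norm{x_s-x_t}\le2\rho(s,t),\qquad\dual{f'(x_s)-f'(x_t)}{x_s-x_t}\ge\rho(s,t)^2 .
\]
\end{lemma}
\begin{proof}
By the assumption on cycles, every ball of radius $6R$ spans a tree, and the paths in this tree are the unique geodesics between their endpoints.

\emph{Step 1: The data.}
A \emph{test} is a pair $(a,b)\in S^2$ with $d(a,b)\le R$. With the unit vectors $e_a\in\R^S$ we set
\[
h_{aa}:=\frac{e_a}{\sqrt R},\qquad h_{ab}:=\frac{e_a-e_b}{\sqrt{d(a,b)}}\quad(a\ne b).
\]
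We equip $X:=\R^S$ with the norm whose dual is $\norm g_{X^\star}=\max\abs{\dual g{h_{ab}}}$, the maximum being taken over all tests. Let $\varphi(p):=(R-p)_+^2/(2R)$ for $p\ge0$, and
\[
x_s:=e_s,\qquad f_s:=0,\qquad g_s:=\varphi(d(s,\cdot)).
\]
The bound $\norm{x_s-x_t}\le2\rho(s,t)$ follows from $\norm{h_{ab}}\le1$, and the lower bound follows from $\norm{\rho(t,\cdot)}_{X^\star}\le1$. Moreover,
\begin{equation}\label{eq:bregman}
f_s-\ell_t(x_s)=\varphi(0)-\varphi(d(s,t))\ge\tfrac12\rho(s,t)^2 .
\end{equation}
Adding this to its counterpart with $s$ and $t$ exchanged gives $\dual{g_s-g_t}{x_s-x_t}\ge\rho(s,t)^2$.

The function $\varphi$ is $1$-Lipschitz with values in $[0,R/2]$. Hence, $g:=g_s-g_t$ satisfies $\abs{g(a)}\le\rho(s,t)^2$ and $\abs{g(a)-g(b)}\le2\min\{\rho(s,t)^2,d(a,b)\}$. This implies $\norm{g_s-g_t}\le2\rho(s,t)$. In view of \eqref{eq:bregman} and Theorem~\ref{thm:extension}, it remains to show
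\begin{equation}\label{eq:goal}
Q(\sigma)\le C\,\E\rho(s,\sigma)^2
\end{equation}
for every $s\in S$ and every random index $\sigma$.

\emph{Step 2: A product formula.}
For a test $(a,b)$ and a function $D\colon S\to[0,\infty)$, we define $W_{aa}[D]:=\varphi(D(a))/R$ and $\Lambda_{aa}(t):=\sqrt R$ if $a=b$, and otherwise
\[
W_{ab}[D]:=\int_0^1\Bigl(1-\frac{(1-\theta)D(a)+\theta D(b)}R\Bigr)_+\mathrm d\theta,\qquad
\Lambda_{ab}(t):=\frac{d(t,b)-d(t,a)}{\sqrt{d(a,b)}} .
\]
Then $\dual{g_t}{h_{ab}}=W_{ab}[d(t,\cdot)]\,\Lambda_{ab}(t)$. The weight $W_{ab}[D]$ lies in $[0,1]$. It is $\frac1R$-Lipschitz in $(D(a),D(b))$ for the maximum norm, and it vanishes if $D(a),D(b)\ge R$.

The factor $\Lambda_{ab}$ is locally linear. For $o\in S$ and $t\in B(o,6R)$, let $\iota(t)$ be the indicator vector of the edges on the geodesic from $o$ to $t$. In the Euclidean norm we have $\norm{\iota(t)-\iota(t')}^2=d(t,t')$. We set $\Theta^o(t):=(\sqrt R,\iota(t))$, $\xi^o_{aa}:=(1,0)$ and, for $a\ne b$,
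\[
\xi^o_{ab}:=\frac1{\sqrt{d(a,b)}}\Bigl(\frac{d(o,b)-d(o,a)}{\sqrt R},\,2\iota(a)-2\iota(b)\Bigr).
\]
For $a,b,t\in B(o,6R)$ this gives
\begin{equation}\label{eq:linear}
\Lambda_{ab}(t)=\dual{\xi^o_{ab}}{\Theta^o(t)},\qquad\norm{\xi^o_{ab}}^2\le5,\qquad\norm{\Theta^o(t)}^2=R+d(o,t).
\end{equation}
If $a$ or $b$ is outside of this ball, we put $\xi^o_{ab}:=0$ instead.

Now we fix $s$ and $\sigma$. We may assume $Q:=Q(\sigma)>0$, and then $\vartheta:=\E\rho(s,\sigma)^2/R>0$. With $u_k$ from \eqref{eq:Q}, we choose predictable tests $(a_k,b_k)$ such that $\gamma_k:=\dual{u_k}{h_{a_kb_k}}$ satisfies $\abs{\gamma_k}=\norm{u_k}$. We abbreviate the subscript $a_kb_k$ by $k$ and set $w_k:=W_k[d(\sigma,\cdot)]$. Then
\begin{equation}\label{eq:Qsum}
Q=\E\sum_k\gamma_k^2=\E\sum_k\eps_k\gamma_kw_k\Lambda_k(\sigma).
\end{equation}

The weights $w_k$ depend on future signs, and we approximate them in stages. Let $\chi$ be the indicator of the event $d(s,\sigma)\le R$, and let $w_k^0:=\chi W_k[d(s,\cdot)]$. The sum $M^0:=\sum_k\eps_k\gamma_kW_k[d(s,\cdot)]\,\xi_k^s$ has predictable coefficients, so $\E M^0=0$ and $\E\norm{M^0}^2\le5Q$. Only tests in $B(s,2R)$ contribute to it. We read $\chi\Theta^s(\sigma)$ as zero if $\chi=0$. Then $\norm{\chi\Theta^s(\sigma)-\Theta^s(s)}=\rho(s,\sigma)$, and \eqref{eq:linear} yields
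\begin{equation}\label{eq:level0}
\E\sum_k\eps_k\gamma_kw_k^0\Lambda_k(\sigma)=\E\dual{M^0}{\chi\Theta^s(\sigma)-\Theta^s(s)}\le\sqrt{5\vartheta RQ}.
\end{equation}

\emph{Step 3: The approximation on level $j\ge1$.}
Let $m:=\lceil2^{-j}R\rceil$. Given all signs, we run through the rounds $k=1,\dots,n$ and maintain an estimate $D$ of $d(\sigma,\cdot)$. If $\chi=1$, we start with $D=d(s,\cdot)$ and the \emph{anchor} $v=s$. If $\chi=0$, we start with $D\equiv R$ and without an anchor. After the first correction, described below, the estimate always has the form
\begin{equation}\label{eq:estimate}
D=m\lceil d(\sigma,v)/m\rceil+d(v,\cdot)\ge d(\sigma,\cdot)\qquad\text{with an anchor }v\in B(\sigma,3R).
\end{equation}
For the initial estimates and for \eqref{eq:estimate}, the vanishing property of the weights shows
\begin{equation}\label{eq:local}
w_k\ne0\ \text{ or }\ W_k[D]\ne0\qquad\Longrightarrow\qquad a_k,b_k\in B(\sigma,3R).
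\end{equation}

We call $D$ \emph{wrong} in round $k$ if $\abs{W_k[D]-w_k}>3(m-1)/R$. In this case \eqref{eq:local} applies, and $D$ can be corrected inside the tree $B(\sigma,3R)$ as follows. If there is no anchor yet, we first set $v:=a_k$. For $y\in\{a_k,b_k\}$, let $\lambda(y)$ be the length of the common part of the geodesics from $v$ to $\sigma$ and from $v$ to $y$. We choose $y$ with the larger value, move the anchor by $m\lfloor\lambda(y)/m\rfloor$ edges towards $y$, and define $D$ by \eqref{eq:estimate}. The anchor thereby approaches $\sigma$ by the same number of edges, and both values of $\lambda$ are at most $m-1$ afterwards.

Every estimate of the form \eqref{eq:estimate} satisfies
\[
0\le D(y)-d(\sigma,y)\le m-1+2\lambda(y),\qquad y\in\{a_k,b_k\},
\]
if the test lies in $B(\sigma,3R)$. Hence, the corrected estimate is not wrong in round $k$. For the same reason, every correction except possibly the first moves the anchor by at least $m$ edges.

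Let $\nu_j$ be the number of corrections. If $\chi=0$, then $\nu_j\le1+3R/m\le4R/m$. If $\chi=1$, a first correction requires $d(s,\sigma)>3(m-1)$, hence $d(s,\sigma)\ge m$, and so $\nu_j\le2d(s,\sigma)/m$. In both cases $\nu_j\le4\rho(s,\sigma)^2/m$, and therefore
\begin{equation}\label{eq:count}
\E\nu_j\le4\cdot2^j\vartheta .
\end{equation}

We do not carry out every possible correction. Set $q_k:=\vartheta\gamma_k^2/Q$, so that $\E\sum_kq_k=\vartheta$. If $D$ is wrong in round $k$, we correct it with probability $p_k:=\min\{1,8^jq_k\}$, using independent coins for all rounds and levels. From now on, $\E$ includes these coins; \eqref{eq:count} remains valid. Let $w_k^j:=W_k[D]$, where $D$ is the estimate after this decision.

We have $(1-p_k)\gamma_k^2\le p_kQ/(8^j\vartheta)$, and the sum of $p_k$ over the wrong rounds has mean $\E\nu_j$. Thus, the sum of $\gamma_k^2$ over the wrong and uncorrected rounds has mean at most $4\cdot4^{-j}Q$. In all other rounds, $\abs{w_k-w_k^j}\le3\cdot2^{-j}$. This shows
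\begin{equation}\label{eq:error}
\E\sum_k\gamma_k^2(w_k-w_k^j)^2\le13\cdot4^{-j}Q ,
\end{equation}
which is trivially true for $j=0$ as well. For some large $j=J$ we have $m=1$, and $p_k=1$ whenever $\gamma_k\ne0$. Then $\gamma_kw_k^J=\gamma_kw_k$ for all $k$.

\emph{Step 4: Comparison of consecutive levels.}
We record each correction on level $j$ by a \emph{message}. It consists of $\chi$, the choice between $a_k$ and $b_k$, the integer $\lfloor\lambda(y)/m\rfloor$, and the integer $\lceil d(\sigma,v)/m\rceil$ for the new anchor. Both integers lie in $[0,3\cdot2^j]$, so the messages come from an alphabet of size at most $4^{j+3}$. In a round without correction the message is empty. Level $0$ sends no messages.

Fix $1\le j\le J$. A transcript consists of the signs and of the messages of the levels $j$ and $j-1$. Let $\PP$ be its law on the finite set of all formal transcripts. Let $\mathcal G_{k-1}$ be generated by $\eps_1,\dots,\eps_{k-1}$ and the messages of the rounds up to $k$. Let $\tau$ be the first round with a nonempty message ($\tau=\infty$ if there is none), and put $o:=a_\tau$ if $\tau<\infty$. We define $\eta_k:=0$ for $k<\tau$, and
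\[
\eta_k:=\gamma_k(w_k^j-w_k^{j-1})\,\xi_k^o\quad(k\ge\tau),\qquad M^j:=\sum_k\eps_k\eta_k .
\]
For $k<\tau$, both weights equal $w_k^0$. From round $\tau$ on, $\chi$ and $o$ are known, and both estimates can be reconstructed from the messages and tests seen so far. Hence, $\eta_k$ is $\mathcal G_{k-1}$-measurable, if we set it to zero on those atoms of $\mathcal G_{k-1}$ which have $\PP$-measure zero.

By \eqref{eq:local}, the vertex $o$ and all tests with $w_k^j\ne w_k^{j-1}$ lie in $B(\sigma,3R)\subset B(o,6R)$. Thus, \eqref{eq:linear} gives
\begin{equation}\label{eq:levelj}
\sum_k\eps_k\gamma_k(w_k^j-w_k^{j-1})\Lambda_k(\sigma)\le2\sqrt R\,\norm{M^j}.
\end{equation}
Further, \eqref{eq:error} implies $\E\sum_k\norm{\eta_k}^2\le C4^{-j}Q$.

We define $\PP_0$ by generating a transcript round by round. In round $k$, each positive level among $j$ and $j-1$ independently sends the empty message with probability $1/(1+q_k)$, and otherwise a uniformly chosen message from its alphabet. Afterwards, $\eps_k$ is drawn as a fair sign. Then $\E_0[\eps_k\mid\mathcal G_{k-1}]=0$ and $\PP\ll\PP_0$.

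Under both measures, the probability of a transcript is $2^{-n}$ times one factor for each message. The ratio of corresponding factors is at most $1+q_k$ for an empty message, and at most $8^j4^{j+3}(1+q_k)$ for a nonempty one. By \eqref{eq:count}, the expected number of nonempty messages is at most $8\cdot2^j\vartheta$, and this also bounds $\PP(M^j\ne0)$. Consequently,
\[
\PP(M^j\ne0)+\E\log\frac{\mathrm d\PP}{\mathrm d\PP_0}\le2\vartheta+8\cdot2^j\vartheta\bigl(1+\log(8^j4^{j+3})\bigr)\le Cj2^j\vartheta .
\]
Lemma~\ref{lem:change} now yields $\E\norm{M^j}\le C\sqrt{j2^{-j}\vartheta Q}$. We add \eqref{eq:level0} and the means of \eqref{eq:levelj} for $j=1,\dots,J$. By \eqref{eq:Qsum},
\[
Q\le C\sqrt{\vartheta RQ}\,\Bigl(1+\sum_{j\ge1}\sqrt{j2^{-j}}\Bigr).
\]
This proves \eqref{eq:goal}.
\end{proof}

Randomized corrections combined with chaining come from online learning, see \cite{ABDMNY}. Here they are applied only to the scalar weights $w_k$, whereas the factor $\Lambda_k$ is estimated in Hilbert space. This separation makes the sum over the levels converge.

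Finally, we need graphs without short cycles which are far from Hilbert space. By \cite{LPS}, for every large prime $q\equiv1\pmod{20}$ there is a connected $6$-regular graph with $q(q^2-1)/2$ vertices, girth at least $2\log_5q$, and second largest adjacency eigenvalue at most $2\sqrt5$. The following use of such graphs goes back to \cite{LLR}.

\begin{lemma}\label{lem:expander}
For all large $N$ there are an integer $R\ge c\log N$ and a connected $6$-regular graph with at most $N$ vertices and no cycle of length at most $24R$, with the following property. If a map $\Phi$ from its vertices into a Hilbert space satisfies $\norm{\Phi(s)-\Phi(t)}\le A$ on all edges, then there are vertices $s,t$ with $d(s,t)\ge R$ and $\norm{\Phi(s)-\Phi(t)}\le3A$.
\end{lemma}
\begin{proof}
By the prime number theorem for progressions we can choose $q\in[N^{1/4},N^{1/3}]$ as above. We set $R:=\lfloor\frac1{13}\log_5q\rfloor$. The spectral gap shows that the mean of $\norm{\Phi(s)-\Phi(t)}^2$ over all ordered pairs is at most $A^2/(1-\sqrt5/3)\le4A^2$. Since balls of radius $R$ are trees, a sphere of radius $R$ has more points than the ball of radius $R-1$. Hence, at least half of all pairs satisfy $d(s,t)\ge R$, and one of them satisfies $\norm{\Phi(s)-\Phi(t)}^2\le8A^2$.
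\end{proof}

We can now show that Theorem~\ref{thm:upper} is optimal, even on sets $S$ on which $f'$ is strongly monotone, i.e.,
\begin{equation}\label{eq:strong}
\dual{f'(y)-f'(x)}{y-x}\ge c\norm{y-x}^2\qquad\forall x,y\in S .
\end{equation}

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item For all large $N$ there are a finite-dimensional Banach space $X$, a convex, $1$-smooth $f\colon X\to\R$, and a set $S\subset X$ of at most $N$ points with \eqref{eq:strong}, such that every factorization of $f'$ on $S$ has constant $K\ge c\sqrt{\log N}$.
\item There are a separable, reflexive Banach space $X$, a convex, $1$-smooth $f\colon X\to\R$, and a set $S\subset X$ with \eqref{eq:strong} which does not embed coarsely into Hilbert space. In particular, $f'$ does not factor on $S$ with any constant.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): We apply Lemma~\ref{lem:girth} to the graph from Lemma~\ref{lem:expander}, divide $f$ by $L_0$, and let $S$ consist of the points $x_s$. Then \eqref{eq:strong} holds with $c=1/(4L_0)$. A map $\Phi$ with \eqref{eq:factor} satisfies the assumption of Lemma~\ref{lem:expander} with $A=2K$. For the resulting pair we get
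\[
\frac{\sqrt R}{2L_0}\le\norm{f'(x_s)-f'(x_t)}\le6K .
\]

(ii): Let $X_N,f_N,S_N$ be the objects from (i). After a translation and the subtraction of an affine function, we have $0\in S_N$, $f_N(0)=0$ and $f_N'(0)=0$. In particular, $0\le f_N\le\frac12\norm\cdot^2$. Let $X$ be the $\ell^2$-sum of the spaces $X_N$ and $f(x):=\sum_Nf_N(x_N)$. This function is convex and continuous. It inherits strong smoothness with constant $1$ from the summands, so it is $1$-smooth, and $f'(x)=(f_N'(x_N))_N$.

Let $S$ be the union of the sets $S_N$, each placed in its own summand. For points in different summands, \eqref{eq:strong} follows by adding the inequalities for the pairs $(x,0)$ and $(y,0)$. Suppose that $\Phi$ maps $S$ into a Hilbert space and that $\norm{\Phi(x)-\Phi(y)}$ is bounded on the pairs with $\norm{x-y}\le2$. By Lemma~\ref{lem:expander}, it remains bounded along a sequence of pairs with $\norm{x-y}\to\infty$. This excludes coarse embeddings and, by \eqref{eq:strong}, factorizations.
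\end{proof}

Thus, the result of \cite{BW} has no counterpart for subsets: a Lipschitz derivative which is strongly monotone on $S$ does not force $S$ to be Hilbertian, even in the coarse sense.

\section{Factorization on open, convex subsets of Banach spaces}\label{sec:open}
The proof of Lemma~\ref{lem:markov} evaluates $f$ at the point $Z_0+A$, which may lie outside of the convex hull of the states. In this section we show that this cannot be avoided.

The examples come from Hadamard spaces, i.e., complete CAT(0) spaces $(Y,\rho)$. We use two standard facts, see \cite{Stu} and \cite{BN}. First, every finitely supported probability measure $\mu$ has a unique barycenter $b(\mu)$, and
\begin{equation}\label{eq:variance}
\sum_s\mu_s\rho(z,s)^2\ge\sum_s\mu_s\rho(b(\mu),s)^2+\rho(z,b(\mu))^2\qquad\forall z\in Y .
\end{equation}
Second, all $z,z',s,t\in Y$ satisfy
\begin{equation}\label{eq:quadruple}
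\rho(z,s)^2-\rho(z',s)^2-\rho(z,t)^2+\rho(z',t)^2\le2\rho(z,z')\rho(s,t).
\end{equation}

Let $T\subset Y$ be finite with $\abs T\ge2$. We equip $X:=\{\nu\in\R^T\mid\sum_s\nu_s=0\}$ with the Kantorovich norm. That is, $X^\star$ consists of the functions on $T$ modulo constants, normed by their Lipschitz constant. After a translation, the simplex $\Sigma$ of probability vectors is a subset of $X$. We denote its interior by $O$ and its vertices by $e_s$.

\begin{lemma}\label{lem:hadamard}
The function
\[
f(\mu):=-\frac12\min_{z\in Y}\sum_{s\in T}\mu_s\rho(z,s)^2
\]
is convex and continuous on $\Sigma$. On $O$ it is $1$-smooth and satisfies \eqref{eq:vi} with $L=1$. Its derivative extends continuously to $\Sigma$, and for all $s,t\in T$,
\[
\norm{f'(e_s)-f'(e_t)}=\norm{e_s-e_t}=\rho(s,t),\qquad\dual{f'(e_s)-f'(e_t)}{e_s-e_t}=\rho(s,t)^2 .
\]
\end{lemma}
\begin{proof}
We set $g_\mu:=-\frac12\rho(b(\mu),\cdot)^2$, so that $f(\mu)=\sum_s\mu_sg_\mu(s)$. By \eqref{eq:quadruple}, we have $\norm{g_\mu-g_\nu}\le\rho(b(\mu),b(\nu))$. Now \eqref{eq:variance} with $z=b(\nu)$ gives
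\[
f(\mu)\ge f(\nu)+\dual{g_\nu}{\mu-\nu}+\tfrac12\norm{g_\mu-g_\nu}^2\qquad\forall\mu,\nu\in\Sigma .
\]
In particular, $f$ is convex. Adding the inequality with $\mu$ and $\nu$ exchanged shows that $\mu\mapsto g_\mu$ is $1$-Lipschitz. Moreover,
\[
0\le f(\mu)-f(\nu)-\dual{g_\nu}{\mu-\nu}\le\dual{g_\mu-g_\nu}{\mu-\nu}\le\norm{\mu-\nu}^2 .
\]
Hence, $f$ is continuous and $f'(\nu)=g_\nu$ on $O$. Finally, $b(e_s)=s$ yields $\dual{g_{e_s}-g_{e_t}}{e_s-e_t}=\rho(s,t)^2$. Both norms are at most $\rho(s,t)$, so both are equal to it.
\end{proof}

\begin{theorem}\label{thm:open}
Let $f$ be convex and $L$-smooth on an open and convex subset $O$ of a Banach space, and let $N\ge2$. Then $f'$ factors with constant $C\log N$ on every set of at most $N$ points of $O$.

Conversely, for all large $N$ there are a bounded, open and convex subset $O$ of a Banach space $X$ with $\dim X<N$, and a convex, $1$-smooth $f\colon O\to\R$ satisfying \eqref{eq:vi} with $L=1$, such that the following hold.
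\begin{enumerate}
\item There is a set $S\subset O$ of at most $N$ points with \eqref{eq:strong} on which every factorization of $f'$ has constant $K\ge c\log N$.
\item If $F\colon X\to\R$ is convex and $\hat L$-smooth with $\abs{F-f}\le(\operatorname{diam}O)^2/50$ on $O$, then $\hat L\ge c\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cite{Bou}, every metric space with at most $N$ points embeds into Hilbert space with distortion $C\log N$. Applied to the image of the given set under $f'$, this proves the first claim.

For the converse, we take the graph from Lemma~\ref{lem:expander} and give each edge the length $\pi/R$. All cycles are then longer than $2\pi$. Hence, this metric graph is CAT(1), and the Euclidean cone $(Y,\rho)$ over it is a Hadamard space, see \cite[Theorem~II.3.14]{BrH}. Let $T$ be the copy of the vertex set at distance $R/\pi$ from the apex. The cone metric on $T$ is
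\[
\rho(s,t)=\frac{2R}\pi\sin\Bigl(\frac\pi{2R}\min\{d(s,t),R\}\Bigr).
\]
Thus, $\rho\le1$ on edges, and $\rho(s,t)=2R/\pi$ if $d(s,t)\ge R$. Let $X$, $O$ and $f$ be as in Lemma~\ref{lem:hadamard}.

(i): By continuity, we can choose points $x_s\in O$ so close to $e_s$ that \eqref{eq:strong} holds for them with $c=1/2$, and that $\norm{x_s-x_t}\le2\rho(s,t)$ and $\norm{f'(x_s)-f'(x_t)}\ge\rho(s,t)/2$. Lemma~\ref{lem:expander} with $A=2K$ gives $R/\pi\le6K$.

(ii): Since $\operatorname{diam}O=2R/\pi$, we have $\abs{F-f}\le R^2/100$ on $\Sigma$. Note that $f(e_s)=0$ and $f(\frac12(e_s+e_t))=-\rho(s,t)^2/8$. For $d(s,t)\ge R$, the gradient inequalities for $F$ at $e_s$ and $e_t$ yield
\[
\dual{F'(e_s)-F'(e_t)}{e_s-e_t}\ge2F(e_s)+2F(e_t)-4F\Bigl(\frac{e_s+e_t}2\Bigr)\ge\frac{2R^2}{\pi^2}-\frac{8R^2}{100}\ge\frac{R^2}{10}.
\]
For all other pairs, the left-hand side is nonnegative.

We run the stationary simple random walk on the graph for $n=3R$ steps. It stays in a tree around its starting point, and each step increases the distance from this point by at least $2/3$ in the mean. The final distance has mean at least $2R$ and is at most $3R$. Therefore, it is at least $R$ with probability at least $1/2$. Lemma~\ref{lem:markov}, applied to $F$, gives $R^2/20\le12R\hat L$.
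\end{proof}

Cones over graphs of large girth were used in \cite{Gro} and \cite{Kon} to place expanders in CAT(0) spaces.

\begin{remark}\leavevmode
\begin{enumerate}
\item The Euclidean example in \cite{Dro} cannot be extended with the same constant because it violates \eqref{eq:vi}. In Hilbert spaces, this is the only obstruction. The functions in Theorem~\ref{thm:open} satisfy all six conditions of \cite[Theorem~3.1]{WW}. Nevertheless, they cannot even be approximated by globally defined convex functions with bounded smoothness constants.
\item The spaces in Theorems~\ref{thm:lower} and \ref{thm:open} are built for the purpose. We do not know whether the constant in Theorem~\ref{thm:upper} can be taken independent of $N$ for $X=L^p$, $p\ne2$.
\end{enumerate}
\end{remark}

\end{document}
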